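# The Limits of Critic Curiosity: Tight Bounds for Exploration Guided by Value Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explore without visitation counts is to follow a critic's uncertainty about its own values. Curiosity-Driven Exploration brought this idea to reinforcement learning with verifiable rewards (RLVR), using the variance across value heads as a bonus. We determine what such a signal can achieve when the critic is a perfect Bayesian and the algorithm using it is arbitrary. Let responses consist of $H$ tokens from a vocabulary of size $A$, and let the task have $S$ latent states per position, known only to the critic. If the critic reports $p$ posterior moments at any requested prefix, then learning with $T$ verifier calls and $N$ calls in total requires

$$\log N\cdot\log T\ \gtrsim\ \frac{H\log A\,\log S}{p}.$$

A matching algorithm exists once the budgets exceed a fixed power of $S$. Exploration by exact posterior variance therefore costs $\exp\Theta(\sqrt{H\log A\log S})$ calls. The same cost applies when the critic supplies samples from the entire posterior at each prefix, even with a noiseless verifier. In contrast, **covariances between two prefixes** reduce the cost to a polynomial.

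## 1 Introduction

RLVR trains a language model from a verifier's verdicts on complete responses, so it depends on finding correct responses in the first place. Count-based exploration has strong guarantees (Jin et al., 2020), but it needs an explicit state representation, which is hard to obtain for long reasoning traces.

Dai et al. (2025) propose to leave the representation inside the model. In their Curiosity-Driven Exploration (CDE), the critic exports one uncertainty score per prefix: the standard deviation of its value posterior, approximated with several heads. They support this choice by relating the score to the count-based bonus in linear MDPs. Similar scores drive Q-ensembles (Chen et al., 2017), optimistic actor-critic (Ciosek et al., 2019) and SUNRISE (Lee et al., 2021).

The link to counts does not itself give an exploration guarantee. Suppose the critic has the correct representation, the correct prior and exact inference. *Is its uncertainty at individual prefixes then enough for efficient exploration?*

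We show that it is not, and we determine the optimal cost up to constants in the exponent. Our lower bounds allow unlimited computation and memory. They apply to any use of the scores, including reward shaping, bonus schedules, actor perplexity and tree search.

| Information exported by the critic | Worst-case number of calls | Result |
|---|---|---|
| Exact mean and variance at a prefix | $\exp\Theta(\sqrt{H\log A\log S})$ | Theorem 3.2 |
| Exact moments up to order $p$ at a prefix | $\exp\Theta(\sqrt{H\log A\log S/p})$ | Theorem 3.2 |
| Fresh posterior samples at a prefix | $\exp\Theta(\sqrt{H\log A\log S})$ | Theorem 3.3 |
| Means and covariances at two prefixes | $\mathrm{poly}(S,A,H)$ | Theorem 3.4 |

*Table 1: Summary, up to factors polynomial in $S$, when $S$ is at least a fixed polynomial in $AH$.*

The lower bounds come from one construction. It is a small automaton whose optimal value is a constant in expectation, but in which all tokens look alike to the critic until almost all of that value has been lost.

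## 2 Preliminaries: Tasks, Critics and Agents

### 2.1 RLVR with a Bayesian critic

A response is a string in $[A]^H$, where $A\ge2$. A **task** of size $(A,H,S)$ has two parts.

- A deterministic automaton assigns a state to each prefix. The state of $xa$ is determined by the state of $x$ and the token $a$. There are at most $S$ states at each depth.
- A parameter $\theta$, drawn from a prior, assigns to each final state a distribution over the verdicts *correct*, *incorrect* and *timeout*.

A verifier call on a response returns an independent verdict from the distribution of its final state. The verifier is **noiseless** if the verdict is determined by $\theta$ and is never a timeout. Let $f(y)$ be the probability, given $\theta$, that response $y$ is judged correct. Define

$$V^*(x)=\max_{y\text{ extends }x}f(y),\qquad Q^*(x)=\big(V^*(xa)\big)_{a\in[A]},\qquad V^\pi(x)=\mathbb E_{y\sim\pi(\cdot\mid x)}f(y).$$

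The **critic** knows the automaton and the prior. It maintains the exact posterior of $\theta$ given all verdicts so far.

Every task is a tabular MDP, and hence a linear MDP. A count-based method that is shown the states learns it in polynomial time.

### 2.2 Critic-guided agents

An **agent** is any randomized procedure that knows $(A,H,S)$, makes calls to the verifier and the critic, and outputs a response $\hat y$. It is not shown the automaton or its states. We consider four kinds of critic call.

- A **$p$-moment call** at any prefix $x$ returns all joint posterior moments of $Q^*(x)$ of total degree at most $p$, exactly.
- A **sampling call** at $x$ returns one fresh draw of $Q^*(x)$ from the posterior.
- An **on-policy call** with precision $\eta$ takes $x$ and any policy $\pi$. It returns the posterior mean and variance of $V^\pi(x)$, rounded down to multiples of $\eta$.
- A **pair call** takes two prefixes $x,x'$ of equal length. It returns the first and second joint posterior moments of $(V^*(x),V^*(x'))$ or, in its sampled form, one fresh draw of this pair.

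An **$(N,T)$-agent** makes at most $N$ calls, of which at most $T$ go to the verifier. Its **gap** on a task is $\mathbb E[V^*(\emptyset)-f(\hat y)]$. It **succeeds** if its gap is at most $1/8$ on every task of the given size. Logarithms without a base are natural.

## 3 The Power of Critic Curiosity

We first examine the standard way of using head disagreement. We then allow arbitrary agents, and finally identify the information that a curiosity score discards.

### 3.1 Challenge of the mean-plus-deviation rule

Before each episode, draw $K$ independent parameters from the posterior and let head $k$ be the function $V^*$ under the $k$th draw. At prefix $x$, the rule picks a token $a$ maximizing

$$\operatorname{mean}_k V_k(xa)+\beta\,\operatorname{std}_k V_k(xa),\qquad\beta\ge0.$$

For $K=1$ this is Thompson sampling over the final states, which has Bayesian regret $\tilde O(\sqrt{ST})$ (Russo and Van Roy, 2014). More heads estimate the posterior variance better, yet they can make exploration exponentially worse.

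**Proposition 3.1.** *For every $H\ge2$ there is a task of size $(2,H,H+1)$ with $\mathbb EV^*(\emptyset)>1/5$ on which, for every $K$ and every schedule of weights $\beta\ge0$, the rule obtains a correct verdict within $T$ episodes with probability at most*

$$T\big(4e^{-K/20000}+0.9^{H-1}\big).$$

The proof is in Appendix A. In this task, postponing an answer has both a higher mean and a higher variance than answering, because it keeps several options open. The rule postpones until the options are worthless. Occasional random actions would escape this particular trap, so the real question is whether some better rule escapes all traps.

### 3.2 Exploration Guided by Posterior Moments

Our main theorem gives the trade-off between verifier calls and total calls.

**Theorem 3.2.** *There is an absolute constant $C$ for which the following holds. Let $N\ge T\ge S\ge(2AH)^{12}$.*

*(i) For every $p\ge1$, if an $(N,T)$-agent succeeds using $p$-moment calls, then*

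$$\log N\cdot\log T\ \ge\ \frac{H\log A\,\log S}{400\,p}.$$

*(ii) Let $p$ be even with $2\le p\le H$. If $T\ge S^C$ and $\log N\cdot\log T\ge CH\log A\log S/p$, then some $(N,T)$-agent succeeds using $p$-moment calls.*

There are three consequences.

- **Variance has superpolynomial cost.** Taking $p=2$ and $T=N$ gives the first row of Table 1.
- **Sample efficiency needs exponential search.** With exact variances and $T=S^k$ verifier calls, an agent needs $N\ge A^{H/(800k)}$.
- **Many moments are needed.** A budget polynomial in $S$ suffices exactly when $p=\Omega(H/\log_AS)$.

**Intuition for the lower bound.** The agent holds a bundle of candidate solutions. In a *split* step, its token keeps one of $A$ equally promising parts. Splitting forever would require exponentially many states, so we interleave *swap* steps, which let the automaton forget. In a swap step, one secret token keeps the current bundle, and each other token exchanges it for a fresh bundle with the same moments.

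An old bundle survives $L$ swaps only if the agent enters an $L$-token password. The optimal value counts that bundle as reachable. However, no report reveals whether the agent still holds it, so the password cannot be found one token at a time. Without a password, the agent is led to ever less valuable bundles.

Exact reports create a further difficulty, since one informative verdict could break the ties. We therefore arrange that late bundles almost always time out. Polynomial interpolation lets us lower their grading probability by a factor $S^{\Omega(1)}$ once every $O(p)$ passwords, without changing $p$ moments. Each password uses $O(\log_AN)$ tokens, which gives the bound in (i).

**Intuition for the upper bound.** The agent searches blocks of $L$ tokens exhaustively and follows the most uncertain continuation. The continuations occupy at most $S$ states, so each block loses at most a factor $S^{1/p}$ of the uncertainty.

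The construction is in Appendix B, and the proofs are in Appendices C and D.

### 3.3 Exploration Guided by the Whole Posterior

One might replace moments by quantiles, optimality probabilities or information ratios. One might also object to the timeouts in Theorem 3.2. Some noise is necessary there: with a noiseless verifier, an agent can follow strictly positive means and refute a new final state on every attempt. That strategy relies on detecting extremely small probabilities. The next theorem addresses both points.

**Theorem 3.3.** *There is an absolute constant $C$ for which the following holds. Let $N\ge S\ge(2AH)^{12}$.*

*(i) If an $(N,N)$-agent succeeds using sampling calls and on-policy calls with precision $1/N$, then*

$$\log^2N\ \ge\ \tfrac1{400}H\log A\,\log S.$$

*This holds even if success is required only on tasks with a noiseless verifier and a prior that is independent across final states.*

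*(ii) If $N\ge S^C$ and $\log^2N\ge CH\log A\log S$, then some $(N,N)$-agent succeeds using sampling calls.*

Part (i) covers every statistic computed from fresh posterior draws at a prefix. It also covers the on-policy posterior variance that CDE aims to approximate, at precision $1/N$.

### 3.4 Exploration Guided by Covariance

The cost becomes polynomial once the critic can compare two different prefixes.

**Theorem 3.4.** *For all $A,H,S$ and $\varepsilon\in(0,1)$, there is an agent using pair calls, in either form, whose gap is at most $\varepsilon$ on every task. It makes $\tilde O(S^2/\varepsilon^2)$ verifier calls and runs in time $\mathrm{poly}(S,A,H,1/\varepsilon)$.*

The agent runs a beam search. It discards a prefix $x$ when it already holds a prefix $x'$ for which $\mathbb E(V^*(x)-V^*(x'))^2$ is small. The proof is in Appendix D.

Posterior heads provide this information, because the same head can be evaluated at both prefixes. Summarizing the posterior separately at each prefix discards it.

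## 4 Related Work

### 4.1 Value uncertainty as an exploration signal

Acting on a posterior over values goes back at least to Dearden et al. (1998). Later rules use ensemble deviations (Chen et al., 2017; Ciosek et al., 2019; Lee et al., 2021) or information ratios (Lu et al., 2023). O'Donoghue et al. (2018) bound the posterior variance of a policy's value through a Bellman equation, and Luis et al. (2023) characterize that variance exactly. Dai et al. (2025) show that bootstrap heads estimate the elliptical bonus in a linear regression model. We take estimation to be perfect and ask what the resulting score allows.

Recent positive results use more information than such a score. Posterior sampling and ensemble sampling optimize one sampled model at a time (Goo and Hong, 2026; Janz et al., 2026). The ensemble method of Cassel and Rosenberg (2026) works with observed tabular states.

### 4.2 Barriers to efficient exploration

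The closest earlier idea is that marginal uncertainty can be inadequate for decisions. Osband et al. (2019) explain why randomization must be consistent over time. Janz et al. (2019) show that sampling values from a factorized distribution can fail even when it propagates uncertainty. Wen et al. (2021) show that joint predictions matter in several decision problems. To our knowledge, a lower bound against every algorithm with access to a prefix-wise value posterior is new, as are the matching rates.

Foster et al. (2025) prove lower bounds for language-model exploration in terms of base-model coverage, using a different oracle. Our passwords are a form of the classical combination lock (Koenig and Simmons, 1993). Moment matching is a standard lower-bound device (Wu and Yang, 2020). Lemma D.1 adapts the confidence argument of Russo and Van Roy (2014).

## 5 Conclusion and Future Work

A perfect critic can contain everything needed for efficient exploration while its prefix-wise uncertainty scores remain insufficient. We have determined the cost of relying on those scores and shown that covariances across prefixes remove it. This suggests using value heads to compare reasoning paths as well as to score them.

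These are worst-case results, and they do not contradict CDE's empirical gains. For a finite ensemble shared across prefixes, our lower bound concerns only the rule in Proposition 3.1. Two questions remain open: whether Theorem 3.2(i) holds for independent priors, and how the cost changes when the agent can observe final states.

## References

- A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.
- R. Y. Chen, S. Sidor, P. Abbeel and J. Schulman. UCB exploration via Q-ensembles. arXiv:1706.01502, 2017.
- K. Ciosek, Q. Vuong, R. Loftin and K. Hofmann. Better exploration with optimistic actor-critic. NeurIPS, 2019.
- R. Dai et al. CDE: Curiosity-driven exploration for efficient reinforcement learning in large language models. arXiv:2509.09675, 2025.
- R. Dearden, N. Friedman and S. Russell. Bayesian Q-learning. AAAI, 1998.
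- D. Foster, Z. Mhammedi and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- D. Janz et al. Successor uncertainties: Exploration and uncertainty in temporal difference learning. NeurIPS, 2019.
- D. Janz, A. Akhavan and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- S. Koenig and R. Simmons. Complexity analysis of real-time reinforcement learning. AAAI, 1993.
- K. Lee, M. Laskin, A. Srinivas and P. Abbeel. SUNRISE: A simple unified framework for ensemble learning in deep reinforcement learning. ICML, 2021.
- X. Lu et al. Reinforcement learning, bit by bit. Foundations and Trends in Machine Learning, 2023.
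- C. Luis et al. Model-based uncertainty in value functions. AISTATS, 2023.
- B. O'Donoghue, I. Osband, R. Munos and V. Mnih. The uncertainty Bellman equation and exploration. ICML, 2018.
- I. Osband, B. Van Roy, D. Russo and Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. Mathematics of Operations Research, 2014.
- Z. Wen et al. From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224, 2021.
- Y. Wu and P. Yang. Polynomial methods in statistical inference: Theory and practice. Foundations and Trends in Communications and Information Theory, 2020.

## A Proof for the Mean-Plus-Deviation Rule

The tokens are *stop* and *go*. A response has final state $j$ if its first *stop* is at position $j$, and final state $H+1$ if it never stops. Let $\theta$ equal $0,1,\bot$ with probabilities $1/8,1/8,3/4$. Write $I_j$ for the indicator that $\theta=j\bmod2$, and put $\rho=0.9$.

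State $j$ times out with probability $1-\rho^{j-1}$. Otherwise it is judged correct exactly when $I_j=1$. Thus $\mathbb EV^*(\emptyset)=(1+\rho)/8>1/5$.

After $j-1$ tokens *go*, where $j\le H-1$, the two optimal action values are

$$\text{stop: }\ \rho^{j-1}I_j,\qquad\text{go: }\ \rho^{j-1}\big(\rho I_{j+1}+\rho^2I_j\big).$$

While all verdicts are timeouts, the posterior equals the prior. By Hoeffding's inequality, the fractions of heads with $\theta=0$ and with $\theta=1$ then both lie in $[0.12,0.13]$, except with probability $4e^{-K/20000}$.

On that event, divide both action values by $\rho^{j-1}$. The action *stop* has empirical mean at most $0.13$ and variance at most $0.13\cdot0.87<0.114$. The action *go* has mean at least $1.71\cdot0.12>0.2$ and variance at least

$$1.4661\cdot0.12-(1.71\cdot0.13)^2>0.126.$$

So the rule chooses *go* at the first $H-1$ positions, and its response is graded with probability at most $\rho^{H-1}$. A union bound over the episode of the first graded response proves Proposition 3.1. ∎

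## B Details on the Hard Task

Assume $S\ge(2AH)^{12}$, and set

$$b=\lfloor(\log_AS)/6\rfloor,\qquad n=A^b.$$

Then $n^6\le S$ and $n\ge S^{1/12}\ge2AH$. Fix positive integers $p,J,L$ satisfying

$$p\le H,\qquad J(b+L)+3b\le H. \tag{1}$$

In particular $H\ge5$, so $n\ge20$. The task has $J$ stages. The **drop stages** are either all multiples of $2p+1$ in $[J]$, or none.

### B.1 Atoms, grains and cells

Final states are called **atoms**. Atom $i$ has a weight $w(i)\ge0$ and a grading probability $\gamma(i)\in(0,1]$. For a set $X$ of atoms, define

$$M_k(X)=\sum_{i\in X}w(i)\gamma(i)^k,\qquad1\le k\le p.$$

Two sets **match** if these $p$ numbers agree.

Put $m_0=1/2$ and $\alpha_0=1$. For $j\in[J]$, put

$$(m_j,\alpha_j)=\begin{cases}(n^{2p-1}m_{j-1},\ \alpha_{j-1}/n)&\text{if $j$ is a drop stage,}\\(m_{j-1}/n,\ \alpha_{j-1})&\text{otherwise.}\end{cases}$$

Since $2p\lfloor j/(2p+1)\rfloor\le j-1$, we have $m_j\le1/(2n)$ for all $j\ge1$.

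A **grain of type $j$** consists of $p$ atoms. Each has weight $m_j/(np)$, and their grading probabilities are $\alpha_jk/p$ for $k\in[p]$. A **cell of type $j$** consists of $n$ such grains and has total weight $m_j$.

**Lemma B.1.** *For each $j\in[J]$ there is a padding set $Y_j$ of at most $p$ new atoms, with total weight at most $1/n$, such that a grain of type $j-1$ together with $Y_j$ matches a cell of type $j$.*

*Proof.* If $j$ is not a drop stage, take $Y_j=\emptyset$.

Otherwise, let $\ell_0,\dots,\ell_p$ be the Lagrange basis on the nodes $0,\dots,p$, and put $c_k=\sum_{i=1}^p\ell_k(ni)$. Every polynomial $g$ of degree at most $p$ with $g(0)=0$ satisfies

$$\sum_{i=1}^pg(ni)=\sum_{k=1}^pc_kg(k). \tag{2}$$

For $0\le u\le np$,

$$|\ell_k(u)|\le\frac{(np)^p}{k!\,(p-k)!}\le\frac{(2np)^p}{p!}\le(2en)^p.$$

Hence $|c_k|\le p(2en)^p\le(4en)^p\le n^{2p}$.

Give the $k$th padding atom grading probability $\alpha_jk/p$ and weight $(n^{2p}-c_k)m_{j-1}/(np)$. These weights are nonnegative, and their sum is at most $2m_j\le1/n$.

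For $d\in[p]$, apply (2) to $g(u)=(\alpha_ju/p)^d$. The value of $M_d$ for the grain and the padding together is

$$\frac{m_{j-1}}{np}\Big[\sum_{i=1}^pg(ni)+\sum_{k=1}^p(n^{2p}-c_k)g(k)\Big]=\frac{m_j}{p}\sum_{k=1}^pg(k).$$

This equals $M_d$ for a cell of type $j$. ∎

The task uses the following disjoint sets: one cell of type $0$ and, for each $j\in[J]$, the padding $Y_j$ and $L(A-1)$ cells of type $j$. There are at most $AH\le n/2$ cells and at most $n^3$ atoms. The total weight is at most

$$\frac12+\frac{JL(A-1)}{2n}+\frac Jn\le1. \tag{3}$$

Fix an order on all atoms in which each cell is listed consecutively, first by grain and then by grading probability.

### B.2 The automaton

The automaton keeps a **hand**, initially the cell of type $0$, and a **reserve**, initially all other atoms. Their union is the **live set**. Stage $j$ starts with a cell of type $j-1$ in hand and proceeds as follows.

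1. **Split for $b$ tokens.** Divide the hand into $A$ consecutive parts with equal numbers of grains. Token $a$ keeps part $a$ and discards the others. One grain remains after $b$ tokens.
2. **Pad.** Move $Y_j$ from the reserve to the hand. This uses no token.
3. **Swap for $L$ tokens.** At each such position $h$, remove the next $A-1$ cells of type $j$ from the reserve. A designated token $\kappa_h$ keeps the hand and discards those cells. The other $A-1$ tokens correspond to the cells: each makes its cell the new hand and discards the old hand and the other removed cells.

The collection $\kappa=(\kappa_h)$ is the **key**. A prefix is **exposed** if, for some stage, it contains all $L$ swap positions and agrees with the key on all of them. An unexposed prefix finishes stage $j$ holding a cell of type $j$, so the next stage is well defined.

When a prefix becomes exposed, or when stage $J$ ends, the automaton enters **search mode**. In this mode it cuts the ordered live set $U$ into consecutive runs of $\lceil|U|/A\rceil$ atoms, the last of which may be shorter. Token $a$ selects run $a$, or the first run if run $a$ does not exist. After at most $3b$ tokens a single atom remains, and it is the final state. By (1), this happens by depth $H$.

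Write $U(x)$ for the live set at prefix $x$, and put $H_0=J(b+L)$.

**Lemma B.2.** *For every key, the following hold.*

*(a) There are at most $S$ states at each depth.*

*(b) The final states reachable from $x$ are exactly the atoms in $U(x)$.*

*(c) If $x$ is unexposed and $|x|<H_0$, then $U(xa)=R\cup X_a$ for pairwise disjoint sets $R,X_1,\dots,X_A$. The numbers $M_k(R)$ and $M_k(X_a)$ depend only on $k$ and $|x|$.*

*(d) If $x$ is unexposed and $|x|\ge H_0$, then $U(x)$ is a run inside a cell of type $J$. Its position in that cell depends only on the tokens after position $H_0$.*

*Proof.* Outside search mode, the reserve depends only on the depth, and there are at most $n^2$ possible hands at each depth. Search mode starts at one of $J$ depths, from one of at most $n^2$ sets. Each such search has at most $n^3$ live sets at any later depth, since they are disjoint and nonempty. The number of states at a depth is thus at most $n^2+Jn^5\le n^6\le S$, proving (a).

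At every step $U(x)=\bigcup_aU(xa)$, which gives (b).

For (c), let $R$ be the reserve during the step, after removing any cells offered in it. In a split step, the $X_a$ contain equal numbers of grains of the same type. In a swap step of stage $j$, each $X_a$ is either a cell of type $j$ or a grain of type $j-1$ together with $Y_j$. These match by Lemma B.1.

At depth $H_0$ the reserve is empty and an unexposed prefix holds a cell of type $J$. All such cells have the same internal order, which gives (d). ∎

If the key is uniformly random, then every fixed prefix $x$ satisfies

$$\mathbb P_\kappa(x\text{ is exposed})\le JA^{-L}. \tag{4}$$

## C Proof for the Lower Bounds

In both proofs we draw the key uniformly. We also append one verifier call on the output $\hat y$, so that $\mathbb Ef(\hat y)$ is the probability that this last call returns *correct*. Put $\nu=\log_AN$, and note that $1\le b\le\nu$.

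### C.1 Proof of Theorem 3.2(i)

Put $\tau=\log T/\log S\ge1$. Suppose the claimed inequality fails, so that $H>400p\tau\nu$. Use the construction with drop stages and with

$$L=\lceil2\nu\rceil,\qquad r=\lceil24\tau\rceil,\qquad J=(2p+1)r.$$

Condition (1) holds because

$$J(b+L)+3b\le3p\cdot25\tau\cdot4\nu+3\nu<H.$$

Moreover, $A^{-L}\le N^{-2}$ and $\alpha_J=n^{-r}\le S^{-2\tau}=T^{-2}$.

**The prior.** Let $\theta$ equal atom $i$ with probability $w(i)$, and equal $\bot$ with the remaining probability. This is valid by (3). Atom $i$ times out with probability $1-\gamma(i)$. Otherwise it is judged correct exactly when $\theta=i$. A timeout therefore leaves the posterior unchanged.

By Lemma B.2(b),

$$V^*(x)=\sum_{i\in U(x)}\gamma(i)\mathbf 1\{\theta=i\}.$$

The cell of type $0$ alone gives $\mathbb EV^*(\emptyset)\ge\frac12\cdot\frac{p+1}{2p}>\frac14$.

**Reports do not depend on the key.** Let $x$ be unexposed with $|x|<H_0$, and let $k_1+\dots+k_A=k\in[p]$. Under the prior, Lemma B.2(c) gives

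$$\mathbb E\prod_aV^*(xa)^{k_a}=M_k(R)+\sum_a\mathbf 1\{k_a=k\}\,M_k(X_a).$$

The right side depends only on $|x|$ and the exponents. For longer unexposed prefixes, Lemma B.2(d) shows that the moments depend only on the tokens after position $H_0$. So there is one function $F$, the same for every key, such that the prior report at each unexposed prefix $x$ is $F(x)$.

**Comparison with a null run.** In the null run, every moment call at $x$ is answered by $F(x)$ and every verifier call by *timeout*. The calls in this run are independent of the key. By (4), the probability that any of them is exposed is at most $(N+1)JA^{-L}$.

Run the agent on the real task with the same internal randomness. The two runs agree until a call is exposed or a response is graded. An unexposed response ends in a cell of type $J$, so it is graded with conditional probability at most $\alpha_J$. Hence

$$\mathbb Ef(\hat y)\le(N+1)JA^{-L}+(T+1)\alpha_J\le\frac{2H}N+\frac2T\le\frac1{16}.$$

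For some key the gap is therefore at least $3/16$, and the agent does not succeed. ∎

### C.2 Proof of Theorem 3.3(i)

Put $\tau=\log N/\log S\ge1$, and suppose $H>400\tau\nu$. Use the construction without drop stages and with

$$p=1,\qquad L=\lceil4\nu\rceil,\qquad J=\lceil48\tau\rceil.$$

Then $J(b+L)+3b\le49\tau\cdot6\nu+3\nu<H$, so (1) holds. Every grading probability is $1$, and $m_J\le n^{-J}\le N^{-4}$. Therefore

$$q:=JA^{-L}+m_J\le N^{-3}.$$

**The prior.** Let each atom $i$ be correct independently with probability $1-e^{-w(i)}$, and let the verifier be noiseless. Then $V^*(x)$ indicates whether $U(x)$ contains a correct atom. In particular, $\mathbb EV^*(\emptyset)\ge1-e^{-1/2}>1/4$.

A set $X$ contains no correct atom with probability $e^{-M_1(X)}$, independently across disjoint sets. By Lemma B.2(c,d), there are laws $G_x$, the same for every key, such that $Q^*(x)$ has prior law $G_x$ whenever $x$ is unexposed.

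**The null run.** Answer each sampling call at $x$ by a fresh draw from $G_x$. Answer each on-policy call by $(0,0)$ and each verifier call by *incorrect*. The law of this run does not depend on the key.

For a fixed key, generate the real and null runs together, with $\theta$ integrated out. Use the same agent randomness and a maximal coupling of each pair of answers. Stop coupling when a verifier or sampling call is exposed, or when the answers differ, and then continue the runs separately. By (4), exposure stops the coupling with probability at most $(N+1)q$.

While the runs are coupled, the posterior is the prior conditioned on at most $N$ atoms of type $J$ being incorrect. It is within total variation distance $Nm_J$ of the prior. We bound the probability of differing answers for each kind of call.

- For an unexposed verifier call, it is at most $m_J$.
- For an unexposed sampling call, it is at most $Nm_J$.
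- For an on-policy call $(x,\pi)$, independence of the atoms shows that the posterior mean of $V^\pi(x)$ is at most
$$Z=\mathbb P_{y\sim\pi(\cdot\mid x)}(y\text{ is exposed})+m_J.$$
The variance is at most the mean, because $0\le V^\pi\le1$. So the answers can differ only if $Z\ge1/N$. The null call is independent of the key, and (4) gives $\mathbb EZ\le q$. By Markov's inequality, this has probability at most $Nq$.

The coupling thus stops with probability at most $(N+1)q+(N+1)Nq\le4/N$. If it does not stop, the last verdict is *incorrect*. Hence $\mathbb Ef(\hat y)\le4/N\le1/16$, and some key gives a gap of at least $3/16$. ∎

## D Proof for the Upper Bounds

Let $p\ge2$ be even. Given the current history, let $\widetilde V^*$ be an independent posterior copy of $V^*$, and define the posterior quantities

$$\mu(x)=\mathbb EV^*(x),\qquad D(x)=\big(\mathbb E|V^*(x)-\widetilde V^*(x)|^p\big)^{1/p}.$$

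Both are determined by the first $p$ moments of $V^*(x)$. For a nonempty prefix, one moment call at its parent therefore supplies them.

Let $\mathcal X$ be a set of prefixes of equal length, and put $Z=\max_{x\in\mathcal X}V^*(x)$. The prefixes occupy at most $S$ states, so

$$\Big\|\max_{x\in\mathcal X}|V^*(x)-\widetilde V^*(x)|\Big\|_p\le S^{1/p}\max_{x\in\mathcal X}D(x).$$

It follows that

$$\|Z-\widetilde Z\|_p\le S^{1/p}\max_{\mathcal X}D,\qquad\mathbb EZ\le\max_{\mathcal X}\mu+S^{1/p}\max_{\mathcal X}D. \tag{5}$$

The second inequality uses $\mathbb E\max_{\mathcal X}(V^*-\mu)\le\mathbb E\max_{\mathcal X}(V^*-\widetilde V^*)$, which is Jensen's inequality.

**Lemma D.1.** *Let $T_0\ge S\ge2$. Suppose an agent submits responses $y_1,\dots,y_{T_0}$ to the verifier, and let $D_t$ be $D$ just before submission $t$. Then*

$$\frac1{T_0}\sum_{t=1}^{T_0}\mathbb ED_t(y_t)\le3\log(2ST_0)\sqrt{\frac{pS}{T_0}}.$$

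*Proof.* Given $\theta$, draw $T_0$ verdicts in advance for each final state $i$. Let $f_i$ be its probability of *correct*, and let $\hat f_{i,k}$ be the corresponding frequency among its first $k$ verdicts. Put

$$W=\max_{i,k}\sqrt k\,|\hat f_{i,k}-f_i|,\qquad\lambda=\log(2ST_0)\ge2.$$

Hoeffding's inequality gives $\mathbb P(W>u)\le e^{\lambda-2u^2}$. So $2W^2$ is stochastically dominated by $\lambda$ plus a standard exponential variable. Hence $\|W\|_p^2\le\lambda+p\le p\lambda$.

Let $k_t$ be the number of earlier submissions with the same final state as $y_t$. Let $\mathbb E_t$ condition on everything the agent knows before verdict $t$. At most $S$ rounds have $k_t=0$, and $D_t\le1$ in those rounds. In the other rounds the empirical frequency is determined by the history, so the triangle inequality gives

$$D_t(y_t)\le2(\mathbb E_tW^p)^{1/p}/\sqrt{k_t}.$$

We have $\sum_{t:k_t\ge1}1/k_t\le S(1+\log T_0)\le S\lambda$. Jensen's inequality gives $\mathbb E(\mathbb E_tW^p)^{2/p}\le p\lambda$. By Cauchy–Schwarz,

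$$\sum_t\mathbb ED_t(y_t)\le S+2\sqrt{T_0p\lambda}\,\sqrt{S\lambda}\le3\lambda\sqrt{pST_0}.\qquad∎$$

### D.1 Block search

Divide the positions into $B=\lceil H/L\rceil$ blocks of at most $L$ tokens. Each of $T_0$ rounds proceeds as follows.

1. Starting from the empty prefix, examine all extensions through the next block and keep one with the largest $\mu$. Repeat until this gives a full response $g_t$.
2. Among all extensions examined in step 1, let $z$ have the largest $D$.
3. Extend $z$ block by block, each time keeping an extension with the largest $D$. Submit the resulting response $y_t$.

The output is $g_t$ for a uniformly random round $t$. Each round examines at most $2HA^L$ prefixes.

**Lemma D.2.** *If a round uses estimates of $\mu$ and $D$ with error at most $\eta\ge0$, then*

$$\mu(\emptyset)-\mu(g_t)\le BS^{B/p}\big(D(y_t)+2(B+1)\eta\big).$$

*Proof.* Every extension examined in step 1 has $D\le D(z)+2\eta$. By the second part of (5), each block of step 1 lowers $\mu$ by at most $2\eta+S^{1/p}(D(z)+2\eta)$.

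By the first part of (5), consecutive prefixes $x,x'$ kept in step 3 satisfy $D(x)\le S^{1/p}(D(x')+2\eta)$. Step 3 has at most $B-1$ blocks, so

$$D(z)\le S^{(B-1)/p}\big(D(y_t)+2(B-1)\eta\big).$$

Substituting this bound and summing over the $B$ blocks of step 1 proves the claim. ∎

The gap is the average over rounds of $\mathbb E[\mu_t(\emptyset)-\mu_t(g_t)]$. Suppose all estimates have error at most $\eta$ except with probability $\delta$. Lemmas D.1 and D.2 then give

$$\text{gap}\le HS^{B/p}\Big(3\log(2ST_0)\sqrt{pS/T_0}+2(H+1)\eta\Big)+\delta. \tag{6}$$

For the next two proofs take $L=\lfloor\frac14\log_AN\rfloor\ge\frac18\log_AN$. Then $A^L\le N^{1/4}$ and

$$S^{B/p}\le S\exp\Big(\frac{8H\log A\log S}{p\log N}\Big). \tag{7}$$

**Proof of Theorem 3.2(ii).** Take $T_0=\lfloor\sqrt T\rfloor$ and $\eta=\delta=0$. The agent makes at most $T$ verifier calls and at most $\sqrt T\,(2HN^{1/4}+1)\le N$ calls in total. The hypothesis and (7) give $S^{B/p}\le ST^{8/C}$. Since $p\le H\le S$, (6) bounds the gap by

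$$O\big(S^3\,T^{8/C-1/4}\log T\big).$$

As $T\ge S^C$, this is at most $1/8$ for a sufficiently large absolute constant $C$. ∎

**Proof of Theorem 3.3(ii).** Take $p=2$ and $T_0=\lfloor N^{1/4}\rfloor$. At each examined prefix, estimate $\mu$ and $D^2$ from $\lfloor N^{1/4}\rfloor$ independent pairs of sampling calls. The total number of calls is at most $5HN^{3/4}\le N$.

By Hoeffding's inequality, all these estimates have error at most $N^{-1/10}$, except with probability $\delta\le4N\exp(-N^{1/20})$. Taking square roots shows that we may use $\eta=N^{-1/20}$.

The hypothesis and (7) give $S^{B/2}\le SN^{4/C}$. So (6) bounds the gap by

$$O\big(S^3N^{4/C-1/20}\log N\big)+\delta.$$

As $N\ge S^C$, this is at most $1/8$ for sufficiently large $C$. ∎

### D.2 Proof of Theorem 3.4

If $S=1$, every response is optimal, so assume $S\ge2$. Take $p=2$ and $\eta=\varepsilon/(12HAS)$, and write

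$$\Delta(x,x')=\mathbb E\big(V^*(x)-V^*(x')\big)^2.$$

Pair calls give $\Delta$, $\mu$ and $D^2$ to within $\eta^2$. In the sampled form, Hoeffding's inequality shows that polynomially many draws make all required estimates this accurate, except with total probability $\varepsilon/4$.

In each round, build beams $\mathcal B_0=\{\emptyset\},\mathcal B_1,\dots,\mathcal B_H$. To form $\mathcal B_{h+1}$, scan all one-token extensions of $\mathcal B_h$. Keep an extension if its estimated $\Delta$ to every extension already kept exceeds $\eta^2$. If a beam ever exceeds size $S$, truncate it to size $S$.

Suppose the estimates are accurate. Two kept prefixes then have $\Delta>0$, so they occupy different states, and no truncation occurs.

Each discarded prefix $x$ has a kept partner $x'$ with $\Delta(x,x')\le2\eta^2$. Hence $\mathbb E|V^*(x)-V^*(x')|\le2\eta$. At most $AS$ prefixes are discarded at each depth, so

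$$\mu(\emptyset)\le\mathbb E\max_{y\in\mathcal B_H}f(y)+2HAS\eta.$$

Let $g_t\in\mathcal B_H$ have the largest estimated $\mu$. Submit the response $y_t\in\mathcal B_H$ with the largest estimated $D$. By (5),

$$\mu(\emptyset)-\mu(g_t)\le2HAS\eta+2\eta+\sqrt S\,\big(D(y_t)+2\eta\big)\le\frac\varepsilon2+\sqrt S\,D(y_t).$$

Output $g_t$ for a uniformly random round. By Lemma D.1, $T_0=\tilde O(S^2/\varepsilon^2)$ rounds make the expected average of the last term at most $\varepsilon/4$. Adding the failure probability $\varepsilon/4$ gives a gap of at most $\varepsilon$. Each round needs $O(HAS^2)$ estimates, so the running time is polynomial. ∎
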